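# SHARP TURNPIKE RATES OF OPTIMAL RELAXED CONTROL PROBLEMS WITH DEGENERATE STATE COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider relaxed controls for a controllable linear system with a superlinear $C^1$ running cost $f(x)+g(u)$, where $f$ is convex and $g$ need not be. At the optimal equilibrium, $f$ may degenerate to different finite orders in different directions, which covers every real analytic $f$. We assume that the wells of $g$ selected by the equilibrium are quadratic, and that the mean equilibrium control lies in the relative interior of their convex hull. We prove that the turnpike is then exact, exponential or algebraic. The alternative and the algebraic exponent are computed from weighted minors of $[sI-A,\,-B]$. Lower bounds on an open set of initial states show that neither the classification nor the exponent can be improved. In an example with polynomial data, adding a convex quadratic term to $f$ destroys the exponential turnpike property.

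**Mathematics Subject Classification.** 49J15, 49K15, 49N10.

## 1. INTRODUCTION

An optimal control problem has a turnpike property when its solutions over a long horizon stay near an optimal equilibrium, except close to the two ends of the horizon. The subject began in mathematical economics, and [15] surveys its development. The rate of approach determines the length of the two transient arcs. For linear-quadratic (LQ) problems, Porretta and Zuazua [10] obtained bounds of the form $C(e^{-\lambda t}+e^{-\lambda(T-t)})$. Trélat and Zuazua [14] proved a local nonlinear version at a hyperbolic equilibrium of the extremal system.

Lou and Wang [8] allowed a nonconvex control cost. Their **Problem $RP(x_0,T)$** is to minimize
$$\int_0^T\Big(f(x(t))+\int_{\mathbb R^m}g(u)\,\sigma(t)(\mathrm du)\Big)\mathrm dt$$
subject to
$$\dot x(t)=Ax(t)+\int_{\mathbb R^m}Bu\,\sigma(t)(\mathrm du),\qquad x(0)=x_0\in\mathbb R^n .$$
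Here $\sigma(\cdot)$ is a measurable family of probability measures supported in a common compact set. The stationary **Problem $RQ$** is to minimize $f(x)+\int g\,\mathrm d\theta$ over points $x$ and compactly supported probability measures $\theta$ with $Ax+\int Bu\,\theta(\mathrm du)=0$. We denote the solutions by $(\bar x_T,\bar\sigma_T)$ and $(x^*,\theta^*)$, and their adjoints by $\bar\psi_T$ and $\psi^*$. Put
$$F(x)=f(x^*+x)-f(x^*)-\langle\nabla f(x^*),x\rangle .$$
Besides controllability, smoothness and convexity conditions, the exponential estimate of [8, Thm. 6.5] assumes that
$$A\text{ is invertible},\qquad F(x)\ge c|x|^2\ \text{ near }0. \tag{1.1}$$
Section 8 of [8] asks what happens when these conditions fail.

Sun and Yuan [13] developed the approach of [8] for uncontrollable systems, with a strongly convex cost. Degenerate costs have been studied mainly in the LQ setting. Pighin and Sakamoto [9] obtained exponential turnpikes from a Hautus test on the imaginary axis. Fliess, Lobry and Trélat [3], whose work is the closest to ours, allowed semidefinite weights on both state and control. They related the exponential turnpike to the absence of imaginary roots of a polynomial matrix. In the LQ setting such roots produce modes that do not decay, whereas in ours the higher order terms of $f$ decide the rate. Polynomial rates are known for infinite-dimensional LQ problems [5, 18], where they come from weak controllability or observability. Arrival in finite time is known for Fuller-type problems [17], for nonsmooth tracking terms [4], and for suitably designed convex costs [16]. We know of no earlier determination of the rate for general controllable systems with degenerate convex state costs.

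We distinguish three properties. In each definition, the constants are required to be uniform in $T$ and in $x_0$ ranging over a bounded set.

**Definition 1.1 (Exact Turnpike Property).** There is $T_*$ such that $\bar x_T(t)=x^*$ and $\bar\psi_T(t)=\psi^*$ whenever $T_*\le t\le T-T_*$.

**Definition 1.2 (Exponential Turnpike Property).** There are $C,\lambda>0$ such that
$$|\bar x_T(t)-x^*|+|\bar\psi_T(t)-\psi^*|\le C\big(e^{-\lambda t}+e^{-\lambda(T-t)}\big),\qquad t\in[0,T].$$

**Definition 1.3 (Algebraic Turnpike Property of Order $a$).** There is $C$ such that
$$F(\bar x_T(t)-x^*)+|\bar\psi_T(t)-\psi^*|^2\le C\big((1+t)^{-a}+(1+T-t)^{-a}\big),\qquad t\in[0,T].$$

We work under assumptions (A1)–(A3), (B1) and (B2) of Section 2. They admit every superlinear convex analytic $f$, and they impose a nondegeneracy condition on the wells of $g$. Under them, a finite algebraic test determines the strongest of the three properties that holds, and the best order $a$ in the algebraic case (Theorems 4.3 and 5.1). Three consequences are the following.

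- For analytic $f$, the best algebraic orders that occur are exactly the numbers $kqq'/(q'-q)$, with $k\ge1$ an integer and $2\le q<q'$ even integers.
- If $F$ is comparable to $|x|^p$ with $p>2$ and the turnpike is not exponential, the state converges at the sharp rate $t^{-2k/(p-2)}$. Here $k$ is the size of the *smallest* imaginary Jordan block of $A$, taken modulo the states reachable by mixing the wells of $g$.
- An exponential turnpike can be lost by making $f$ more convex, and also by replacing a quadratic $g$ with a double well.

We do not linearize the problem. At each cost level $\varepsilon$ we compare it with an LQ problem whose weights are powers of $\varepsilon$, using coordinates in which all estimates are uniform in $\varepsilon$. Several ingredients are classical. The monotonicity of the pairing between state and adjoint goes back to Rockafellar [11], and the nested time intervals follow [8]. The coordinates are a state-space form of the Takenaka–Malmquist basis [6]. Lemma 3.1 is a Newton polygon computation of the kind used for asymptotic root loci [7].

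Section 2 contains the assumptions and the algebraic test, and Section 3 treats the LQ problems. The upper and lower bounds are proved in Sections 4 and 5. Explicit exponents and examples follow in Sections 6 and 7, and Section 8 records what is left open.

Throughout, $a\asymp b$ means $ca\le b\le Ca$. The positive constants $c,C$ may change from line to line. They do not depend on $T$, on $\varepsilon$, or on $x_0$ in a fixed bounded set $\mathcal X$.

## 2. OPTIMAL RELAXED CONTROL PROBLEMS

We keep the basic assumptions of [8].

**(A1)** $(A,B)$ is controllable.

**(A2)** $f$ and $g$ are of class $C^1$, and $f(x)/|x|$ and $g(u)/|u|$ tend to $+\infty$ at infinity.

**(A3)** $f$ is convex.

**Proposition 2.1** ([8, Thms. 2.2, 3.3, 4.1]). *Let (A1)–(A3) hold. Problem $RQ$ has a solution $(x^*,\theta^*)$, and there is $\psi^*$ such that*
$$\nabla f(x^*)+A^\top\psi^*=0,\qquad \operatorname{supp}\theta^*\subseteq\operatorname{argmin}\big(g+\langle\psi^*,B\,\cdot\rangle\big).$$
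*Problem $RP(x_0,T)$ has a solution, and every optimal pair satisfies*
$$\dot{\bar\psi}_T=-A^\top\bar\psi_T-\nabla f(\bar x_T),\quad\bar\psi_T(T)=0,\quad \operatorname{supp}\bar\sigma_T(t)\subseteq\operatorname{argmin}\big(g+\langle\bar\psi_T(t),B\,\cdot\rangle\big)\ \text{a.e.}$$
*Moreover, $\bar x_T$, $\bar\psi_T$ and $\operatorname{supp}\bar\sigma_T$ are bounded uniformly in $T>0$ and $x_0\in\mathcal X$.*

Let $u^*$ be the barycenter of $\theta^*$, and define
$$G(u)=g(u^*+u)+\langle\psi^*,B(u^*+u)\rangle-\min\big(g+\langle\psi^*,B\,\cdot\rangle\big),$$
$$Z=G^{-1}(0),\qquad L=\operatorname{span}Z .$$
We call the points of $Z$ the *wells*. In place of (1.1) we assume the following.

**(B1)** In suitable linear coordinates, $F(x)\asymp\sum_{i=1}^n|x_i|^{p_i}$ near $0$, with rational $p_i\ge2$.

**(B2)** $G(u)\asymp\operatorname{dist}(u,Z)^2$ near $Z$, and $0$ lies in the relative interior of $\operatorname{conv}Z$.

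These five assumptions are in force from now on. We write $p=\max_ip_i$.

**Remark 2.2.** If $f$ is real analytic, then (B1) follows from (A2) and (A3), with even integers $p_i$. Indeed, $F$ then vanishes to finite order on every line through $0$. By Schulz's theorem [12], a smooth convex function with $F(0)=0$, $\nabla F(0)=0$ and this property has the following form in suitable linear coordinates. It is a polynomial, positive away from $0$ and homogeneous of degree one under the dilations $x_i\mapsto\varepsilon^{1/p_i}x_i$ with $p_i$ even, plus a remainder of higher weighted order.

Assumption (B2) holds if $g\in C^2$, its Hessian is positive definite at each minimizer of $g+\langle\psi^*,B\,\cdot\rangle$, and $\theta^*$ charges each minimizer. This includes every strongly convex $g\in C^2$, for which $L=\{0\}$.

We use the coordinates of (B1) on $\mathbb R^n$, and orthonormal coordinates on $\mathbb R^m$ in which $L$ is a coordinate subspace. Each coordinate of $w=(x,u)\in\mathbb R^{n+m}$ receives a *weight*
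$$\kappa_i=\begin{cases}1/p_i&\text{for the state coordinate }x_i,\\ 0&\text{for a control coordinate along }L,\\ 1/2&\text{for any other control coordinate.}\end{cases}$$
Consider the $n\times(n+m)$ matrix
$$H(s)=[\,sI_n-A,\ -B\,].$$
For a set $I$ of $n$ columns, let $H_I(s)$ be the corresponding minor, and let $\kappa(I)=\sum_{i\in I}\kappa_i$ be its weight. We disregard minors that vanish identically. Among the others, those of least weight are called *lightest*. Exactly one of the following cases occurs.

**Case I.** All lightest minors are constant.

**Case II.** The lightest minors are not all constant, and have no common zero on $\mathrm i\mathbb R$.

**Case III.** The lightest minors have a common zero on $\mathrm i\mathbb R$.

At such a common zero $\mathrm i\omega$, let $o_I$ be the order of vanishing of $H_I$. Put $\kappa_\omega=\min\{\kappa(I):o_I=0\}$, which exists by the Hautus test. In Case III we define
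$$\gamma_\omega=\max_{I:\ o_I\ge1}\frac{\kappa_\omega-\kappa(I)}{o_I}>0,\qquad \gamma=\max_\omega\gamma_\omega . \tag{2.1}$$

**Proposition 2.3.** *In Case III, $\gamma=(\kappa_i-\kappa_j)/k$ for two weights $\kappa_i>\kappa_j>0$ and an integer $1\le k\le n$. In particular, $\gamma\le\frac12-\frac1p$.*

*Proof.* Choose $\omega$ with $\gamma_\omega=\gamma$. Then
$$\kappa(I)+\gamma o_I\ge\kappa_\omega\quad\text{for all }I. \tag{2.2}$$
The family $\mathcal E$ of sets giving equality has members with $o_I=0$ and members with $o_I>0$. Divide the maximal minors of $H(\mathrm i\omega+\varepsilon^\gamma)\operatorname{diag}(\varepsilon^{\kappa_i})$ by $\varepsilon^{\kappa_\omega}$. They converge as $\varepsilon\to0$, with nonzero limits exactly for $I\in\mathcal E$. The Grassmannian is closed, so $\mathcal E$ is the family of column bases of some matrix. By basis exchange, $\mathcal E$ contains two sets $I$ and $I'=(I\setminus\{i\})\cup\{j\}$ with $k=o_{I'}-o_I\ge1$. Thus $\kappa_i-\kappa_j=k\gamma$, and $k\le n$.

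Suppose that $\kappa_j=0$. Columns of weight zero are constant. Since $H_{I'}\not\equiv0$, column $j$ lies outside the span $N$ of the weight-zero columns of $I$. By Cramer's rule, it is a combination of the columns $l\in I$ with coefficients $\pm H_{(I\setminus\{l\})\cup\{j\}}/H_I$. Reducing modulo $N$ shows that some coefficient with $\kappa_l>0$ does not tend to zero as $s\to\mathrm i\omega$. Then $(I\setminus\{l\})\cup\{j\}$ has smaller weight than $I$ and order at most $o_I$, contradicting (2.2). $\square$

For an optimal pair, put
$$x=\bar x_T-x^*,\qquad u=\int u'\,\bar\sigma_T(\mathrm du')-u^*,\qquad\psi=\bar\psi_T-\psi^*,$$
$$w=(x,u),\qquad z=(-\dot\psi-A^\top\psi,\,-B^\top\psi),\qquad d=\langle z,w\rangle. \tag{2.3}$$
Then $\dot x=Ax+Bu$ and
$$d=-\frac{\mathrm d}{\mathrm dt}\langle\psi,x\rangle . \tag{2.4}$$
By (A1), every Lipschitz function $\psi$ on an interval $J$ of length one satisfies the observability inequality
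$$\max_J|\psi|^2\le C\int_J|z|^2, \tag{2.5}$$
with $z$ defined by (2.3).

**Lemma 2.4.** *Along optimal pairs, almost everywhere,*
$$0\le F(x)\le d\le C,\qquad |w_i|\le Cd^{\kappa_i},\qquad|z_i|\le Cd^{1-\kappa_i}, \tag{2.6}$$
*where $d^0=1$. In particular, $|z|^2\le Cd$.*

*Proof.* Let $G^{**}$ be the convex envelope of $G$. By (A2) and (B2), $G$ dominates a positive multiple of the convex function $(1+\operatorname{dist}(u,L)^2)^{1/2}-1$. Conversely, a small $u$ can be written as $\sum_k\alpha_k(u^k+u^\perp)$, a convex combination with $u^k\in Z$ and $u^\perp\perp L$. This gives $G^{**}(u)\le C|u^\perp|^2$. Hence the convex function $\ell(w)=F(x)+G^{**}(u)$ satisfies
$$\ell(w)\asymp\sum_{\kappa_i>0}|w_i|^{1/\kappa_i}\quad\text{near }0 .$$
By convexity, the lower bound extends to bounded sets.

The adjoint equation says that the state block of $z$ is $\nabla F(x)$. The minimum condition gives an affine minorant of $G$, with slope $-B^\top\psi$, that touches $G$ on $\operatorname{supp}\bar\sigma_T-u^*$. It therefore touches $G^{**}$ at $u$. Thus $z\in\partial\ell(w)$, and $d\ge\ell(w)$. Since $w$ and $z$ are bounded, the first two estimates follow.

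For $d<\mu\le d+1$, let $h$ have the single nonzero coordinate $h_i=\pm c\mu^{\kappa_i}$, with $c$ so small that $\ell(h)\le\mu$. Then $\langle z,h\rangle\le d+\ell(h)-\ell(w)\le2\mu$. Letting $\mu\downarrow d$ gives the last estimate. $\square$

## 3. AUXILIARY LQ PROBLEMS

For $0<\varepsilon\le1$, let $W=\operatorname{diag}(\varepsilon^{-\kappa_i})$, with state and control blocks $W_x$ and $W_u$. The LQ problem with cost $\int_0^\infty|Ww|^2$ has the Riccati equation
$$A^\top P+PA+W_x^2-PBW_u^{-2}B^\top P=0 .$$
Let $P$ be its positive definite solution, and put
$$M=A-BW_u^{-2}B^\top P,\qquad E=\begin{pmatrix}W_x\\-W_u^{-1}B^\top P\end{pmatrix}.$$
Then $M$ is stable and $M^\top P+PM+E^\top E=0$.

Order the eigenvalues $\lambda_j$ of $M$ so that the numbers $a_j=-\operatorname{Re}\lambda_j$ satisfy $a_1\ge\dots\ge a_n>0$. By Schur's theorem, $\mathbb C^n$ has a $P$-orthonormal basis with $M\xi_j=\sum_{i\le j}m_{ij}\xi_i$ and $m_{jj}=\lambda_j$. The Lyapunov equation gives
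$$|E\xi_j|^2=2a_j,\qquad|m_{ij}|=|\langle E\xi_i,E\xi_j\rangle|\le2\sqrt{a_ia_j}\quad(i<j). \tag{3.1}$$

The weights are rational, so all these objects can be chosen as semialgebraic functions of $\varepsilon$. A semialgebraic function either vanishes for all small $\varepsilon$ or is asymptotic to a nonzero multiple of a rational power of $\varepsilon$. See [1, 2] for both facts. Hence, on some interval $(0,\varepsilon_0]$,
$$a_j\asymp\varepsilon^{\gamma_j},\qquad\gamma_1\le\dots\le\gamma_n .$$

**Lemma 3.1.** *We have $\gamma_n<0$ in Case I, $\gamma_n=0$ in Case II, and $\gamma_n=\gamma$ in Case III. If $\gamma_j\ge0$, then $\lambda_j$ stays bounded as $\varepsilon\to0$.*

*Proof.* The Hamiltonian matrix of the LQ problem has the eigenvalues $\lambda_j$ and $-\bar\lambda_j$. By a Schur complement and the Cauchy–Binet formula, these are the roots of
$$\Delta_\varepsilon(s)=\det\big(H(s)W^{-2}H(-s)^\top\big)=\sum_I\varepsilon^{2\kappa(I)}H_I(s)H_I(-s). \tag{3.2}$$
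Each $\lambda_j$ has a finite or infinite limit. If $\lambda_j\to\infty$ and $a_j=o(|\lambda_j|)$, then every term of (3.2) at $s=\lambda_j$ has argument tending to zero, so the sum cannot vanish. Thus $\lambda_j\to\infty$ implies $a_j\asymp|\lambda_j|$, which proves the last assertion.

After division by a power of $\varepsilon$, the polynomial $\Delta_\varepsilon$ tends to the sum $\Delta_0$ of $H_I(s)H_I(-s)$ over the lightest minors. On $\mathrm i\mathbb R$ this is a sum of squared moduli. It is constant in Case I, so $a_n\to\infty$. In Case II it is nonconstant and has no imaginary root, so $a_n$ has a finite positive limit.

In Case III, the imaginary roots of $\Delta_0$ are the common zeros $\mathrm i\omega$. Near one of them,
$$H_I(\mathrm i\omega+s)H_I(-\mathrm i\omega-s)=c_I(-s^2)^{o_I}(1+O(s)),\qquad c_I>0.$$
The same consideration of arguments shows that $a_j\asymp|\lambda_j-\mathrm i\omega|$ whenever $\lambda_j\to\mathrm i\omega$. Moreover, locally uniformly in $s$,
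$$\varepsilon^{-2\kappa_\omega}\Delta_\varepsilon(\mathrm i\omega+\varepsilon^{\gamma_\omega}s)\longrightarrow\sum_{\kappa(I)+\gamma_\omega o_I=\kappa_\omega}c_I(-s^2)^{o_I}.$$
The limit is nonconstant and does not vanish at $0$. By Hurwitz's theorem, the root of $\Delta_\varepsilon$ nearest to $\mathrm i\omega$ is at distance $\asymp\varepsilon^{\gamma_\omega}$. Hence $a_n\asymp\varepsilon^\gamma$. $\square$

From now on we write $\gamma=\gamma_n$ in all three cases.

For the rest of this section, $w=(x,u)$ is any locally bounded solution of $\dot x=Ax+Bu$, $\psi$ is any locally Lipschitz function, and $z$ is given by (2.3). Define
$$v=Ww,\qquad\zeta=\varepsilon^{-1}W^{-1}z,\qquad X_j=\sqrt{a_j}\,\xi_j^\top Px,\qquad\Psi_j=\varepsilon^{-1}\sqrt{a_j}\,\xi_j^\top\psi,$$
$$|x|_\varepsilon=\Big(\sum_j|X_j|^2\Big)^{1/2},\qquad|\psi|^*_\varepsilon=\Big(\sum_j|\Psi_j|^2\Big)^{1/2},\qquad Y_\varepsilon=|x|_\varepsilon+|\psi|_\varepsilon^* .$$
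Since $x=\sum_ja_j^{-1/2}\overline{X_j}\,\xi_j$, we have
$$\langle\psi,x\rangle=\varepsilon\sum_j\frac{X_j\overline{\Psi_j}}{a_j},\qquad|Ex|\le C|x|_\varepsilon. \tag{3.3}$$
The state block $v_x$ of $v$ is that of $Ex$. The control block $\zeta_u$ of $\zeta$ is that of $\varepsilon^{-1}EP^{-1}\psi$. Therefore
$$|v_x|\le C|x|_\varepsilon,\qquad|\zeta_u|\le C|\psi|^*_\varepsilon. \tag{3.4}$$

**Lemma 3.2.** *The following estimates hold, and they also hold with $(\Psi,\zeta)$ in place of $(X,v)$:*
$$|\dot X_j+\lambda_jX_j|\le2a_j\Big(|v|+\sum_{i<j}|X_i|\Big), \tag{3.5}$$
$$|X_j(t)|\le Ce^{-a_j(b-t)/2}\max_i|X_i(b)|+Ca_j\int_t^be^{-a_j(s-t)/2}|v(s)|\,\mathrm ds\quad(t\le b). \tag{3.6}$$
*Moreover, every initial value $x(0)$, respectively $\psi(0)$, has a continuation to $[0,\infty)$ with*
$$|v(t)|\le C\sum_j|X_j(0)|e^{-a_jt/2},\quad\text{respectively}\quad|\zeta(t)|\le C\sum_j|\Psi_j(0)|e^{-a_jt/2}. \tag{3.7}$$

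*Proof.* The definitions and the Riccati equation give
$$P\dot x=-M^\top Px-E^\top v,\qquad\varepsilon^{-1}\dot\psi=-\varepsilon^{-1}M^\top\psi-E^\top\zeta .$$
Multiplying by $\sqrt{a_j}\,\xi_j^\top$ and using (3.1), we get (3.5). Integration backward from $b$ yields
$$|X_i(t)|\le e^{-a_i(b-t)}|X_i(b)|+2a_i\int_t^be^{-a_i(s-t)}\Big(|v|+\sum_{l<i}|X_l|\Big)\mathrm ds. \tag{3.8}$$
Fix $j$ and $t$, and let $\|\varphi\|=a_j\int_t^be^{-a_j(s-t)/2}|\varphi(s)|\,\mathrm ds$. For $i\le j$ we have $a_i\ge a_j$, so (3.8) and Fubini's theorem give
$$\|X_i\|\le2e^{-a_j(b-t)/2}|X_i(b)|+4\|v\|+4\sum_{l<i}\|X_l\| .$$
Induction on $i$, followed by (3.8) for $i=j$, proves (3.6). The proof for $\Psi$ is the same.

For (3.7), take $u=-W_u^{-2}B^\top Px$, so that $\dot x=Mx$ and $v=Ex$. By (3.1),
$$|\dot X_i-\bar\lambda_iX_i|\le2a_i\sum_{j>i}|X_j| .$$
Descending induction gives $|X_i(t)|\le C\sum_{j\ge i}|X_j(0)|e^{-a_jt/2}$, and (3.3) applies. For the adjoint, take $\psi=\varepsilon Py$ with $\dot y=My$. Then $\zeta=Ey$, and the same bound applies to $y$. $\square$

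We need a normal form for the norms just defined. It is proved in Appendix A.

**Lemma 3.3.** *Let $Q_\varepsilon$ be positive definite quadratic forms on $\mathbb R^n$, semialgebraic in $\varepsilon$, with $Q_{\varepsilon/2}\asymp Q_\varepsilon$. There are linear coordinates $y_i$ and numbers $\beta_i$, both independent of $\varepsilon$, such that $Q_\varepsilon\asymp\sum_i\varepsilon^{-2\beta_i}y_i^2$ for small $\varepsilon$.*

**Lemma 3.4.** *After decreasing $\varepsilon_0$, the following hold for $\varepsilon\le\varepsilon_0$ and $0<\vartheta\le1$:*
$$|x|\le C\varepsilon^{1/p}|x|_\varepsilon,\qquad|\psi|\le C\varepsilon^{1/2}|\psi|_\varepsilon^*, \tag{3.9}$$
$$|x|_\varepsilon\le C\vartheta^{1/p}|x|_{\vartheta\varepsilon},\qquad Y_{\varepsilon/2}\le CY_\varepsilon . \tag{3.10}$$
*There is also a continuous function $\rho(x,\psi)\ge0$, vanishing only at the origin, such that $\rho\le C(|x|+|\psi|)$ on bounded sets and*
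$$c\min\{r,r^{1/p}\}\le Y_\varepsilon\le C\max\{r,r^{1/p}\},\qquad r=\rho/\varepsilon . \tag{3.11}$$

*Proof.* On $[0,\infty)$, a bounded $v$ implies a bounded $x$. By (2.5), a bounded $\zeta$ implies a bounded $\psi$. Thus (3.6) with $b\to\infty$, together with (3.7), gives
$$|x|_\varepsilon\asymp\inf\|v\|_{L^\infty(0,\infty)},\qquad|\psi|_\varepsilon^*\asymp\inf\|\zeta\|_{L^\infty(0,\infty)},$$
where the infima are over all continuations of $x$ and $\psi$. This and (2.5) imply (3.9).

When $\varepsilon$ is replaced by $\vartheta\varepsilon$, each infimum is multiplied by a factor in $[1,\vartheta^{-1}]$. So Lemma 3.3 applies to the squares of both norms, and all the exponents lie in $[1/p,1]$. This gives (3.10). It also gives $Y_\varepsilon\asymp\max_i\varepsilon^{-\beta_i}|y_i|$ in fixed linear coordinates $y_1,\dots,y_{2n}$ of $(x,\psi)$. Take $\rho=\max_i|y_i|^{1/\beta_i}$. $\square$

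## 4. TURNPIKE PROPERTIES

We return to optimal pairs. Write $\rho(t)=\rho(x(t),\psi(t))$ and $\delta=d/\varepsilon=\langle\zeta,v\rangle$. Lemma 2.4 becomes
$$|v_i|\le C\delta^{\kappa_i},\qquad|\zeta_i|\le C\delta^{1-\kappa_i}. \tag{4.1}$$
Together with (3.4), this gives $\delta\le CY_\varepsilon(1+\delta)^{1-1/p}$. Using also (3.5), we obtain the following on any interval where $Y_\varepsilon\le\Lambda$, with constants depending on $\Lambda$:
$$\delta+|v|\le C,\qquad|\zeta|\le C\delta^{1/2},\qquad |X_j|\text{ and }|\Psi_j|\text{ are }Ca_j\text{-Lipschitz}. \tag{4.2}$$

The next lemma transfers smallness from the slower coordinates to the faster ones.

**Lemma 4.1.** *Fix $\Lambda>0$ and $k\in\{1,\dots,n\}$. For each $\nu\in\mathbb N$, take an optimal pair with $x_0\in\mathcal X$, a number $\varepsilon\in(0,\varepsilon_0]$ and a time $t_\nu$, and use the time variable $r=a_k(t-t_\nu)$. Suppose that the pair is defined and satisfies $Y_\varepsilon\le\Lambda$ for $|r|\le K_\nu$, where $K_\nu\to\infty$. If $X_j,\Psi_j\to0$ locally uniformly in $r$ for all $j>k$, then $Y_\varepsilon(t_\nu)\to0$.*

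*Proof.* It suffices to prove that $X_k,\Psi_k\to0$ locally uniformly, because the hypotheses then hold for $k-1$, and so on. By (4.2), pointwise convergence is enough. We may pass to subsequences.

**Step 1.** *$\delta\to0$ in $L^1_{\rm loc}(\mathrm dr)$, and $\Psi_k\to0$.*

By (4.2), we may assume that $\delta$ converges weakly-$*$ on bounded intervals to some $h\ge0$. Put
$$\Phi=\sum_{j\le k}\frac{a_k}{a_j}X_j\overline{\Psi_j},\qquad|\Phi|\le C .$$
Since $\lambda_j+\bar\lambda_j=-2a_j$, estimate (3.5) gives
$$\Big|\frac{\mathrm d}{\mathrm dt}\frac{X_j\overline{\Psi_j}}{a_j}\Big|\le C(|X_j|+|\Psi_j|).$$
Apply this for $j>k$. By (2.4) and (3.3), for fixed $r<r'$,
$$\int_r^{r'}\delta=\Phi(r)-\Phi(r')+o(1). \tag{4.3}$$
In particular, $h\in L^1(\mathbb R)$. Next use (3.6) for $\Psi_j$ with $j\le k$, and $|\zeta|\le C\delta^{1/2}$. By the Cauchy–Schwarz inequality,
$$\limsup_{\nu\to\infty}\big(|\Phi(r)|+|\Psi_k(r)|\big)\le C\Big(\int_r^\infty e^{-(s-r)/2}h(s)\,\mathrm ds\Big)^{1/2}. \tag{4.4}$$
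The right side tends to zero as $r\to\pm\infty$. Hence (4.3) gives $h=0$, and then (4.4) gives $\Psi_k\to0$.

**Step 2.** *$X_k\to0$.*

This needs a separate argument, since the controls along $L$ need not be small when $\delta$ is. By translation, it suffices to consider $r=0$. Fix $\vartheta\in(0,1)$, and let $r_\nu$ maximize $\int_0^r\delta-\vartheta r$ on $[0,1/\vartheta]$. Step 1 gives $r_\nu\to0$. By maximality, the mean of $\delta$ on $[r_\nu,r]$ is at most $\vartheta$ for $r_\nu<r\le1/\vartheta$.

Beyond $r=1/\vartheta$, replace $w$ by the continuation (3.7). There
$$|v|\le Ce^{-(r-1/\vartheta)/2}+o(1)$$
uniformly, by the hypothesis on $j>k$. By (4.1) and Jensen's inequality, for large $\nu$ the mean of $|v_i|$ on every interval $[r_\nu,r]$ is at most $C\vartheta^{\kappa_i}$, with $C$ independent of $\vartheta$.

At the level $\vartheta\varepsilon$, the components $v_i$ become $\vartheta^{-\kappa_i}v_i$, so all these means are bounded by $C$. An exponentially weighted mean is an average of such means. Thus (3.6) at the level $\vartheta\varepsilon$, with $b\to\infty$, gives $|x(r_\nu)|_{\vartheta\varepsilon}\le C$. By (3.10) and (4.2),
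$$|X_k(0)|\le C\vartheta^{1/p}+o(1).$$
Since $\vartheta$ is arbitrary, the proof is complete. $\square$

Call an index $j$ *slow* if $\gamma_j=\gamma$, and put
$$S_\varepsilon=\sum_{j\text{ slow}}(|X_j|+|\Psi_j|).$$
Fix $\gamma'<\gamma$ such that $\gamma_j\le\gamma'$ for all the other indices.

**Corollary 4.2.** *Given $\Lambda,\eta>0$, there are $K,c_0>0$ such that the following hold along optimal pairs with $x_0\in\mathcal X$.*

1. *If $\varepsilon\le\varepsilon_0$ and $Y_\varepsilon\le\Lambda$ on $[t-K\varepsilon^{-\gamma},t+K\varepsilon^{-\gamma}]\subseteq[0,T]$, then $Y_\varepsilon(t)\le\eta$.*
2. *If $\varepsilon$ is sufficiently small, $Y_\varepsilon\le\Lambda$ on $[t-K\varepsilon^{-\gamma'},t+K\varepsilon^{-\gamma'}]\subseteq[0,T]$, and $Y_\varepsilon(t)\ge\eta$, then $S_\varepsilon(t)\ge c_0$.*

*Proof.* A failure of (1) contradicts Lemma 4.1 with $k=n$. For (2), let $k$ be the number of indices that are not slow; the case $k=0$ is trivial. A failure gives a sequence with $\varepsilon\to0$, $K\to\infty$ and $S_\varepsilon(t_\nu)\to0$. Since $a_j/a_k\to0$ for slow $j$, the Lipschitz bounds in (4.2) verify the hypotheses of Lemma 4.1. This contradicts $Y_\varepsilon(t_\nu)\ge\eta$. $\square$

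**Theorem 4.3.** *Let (A1)–(A3), (B1) and (B2) hold. Problem $RP(x_0,T)$ has the exact turnpike property in Case I, the exponential turnpike property in Case II, and the algebraic turnpike property of order $1/\gamma$ in Case III.*

*Proof.* By Proposition 2.1, $Y_{\varepsilon_0}\le\Lambda$ on $[0,T]$ for some $\Lambda$. By (3.10), choose $\eta$ so that $Y_\varepsilon\le\eta$ implies $Y_{\varepsilon/2}\le\Lambda$. Put
$$\varepsilon_k=2^{-k}\varepsilon_0,\qquad s_k=K\sum_{0\le i<k}\varepsilon_i^{-\gamma}.$$
Corollary 4.2(1) and induction show that $Y_{\varepsilon_k}(t)\le\Lambda$ whenever $s_k\le t\le T-s_k$. For these $t$, estimates (3.4), (3.9) and (3.11) give
$$\rho+F(x)+|x|^p+|\psi|^2\le C\varepsilon_k,$$
and (4.2) gives $d\le C\varepsilon_k$ almost everywhere. The sequence $s_k$ is bounded if $\gamma<0$, equals $Kk$ if $\gamma=0$, and is $O(\varepsilon_k^{-\gamma})$ if $\gamma>0$. Lemma 3.1 completes the proof. $\square$

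The proof also shows that $\rho(T/2)\to0$ uniformly as $T\to\infty$, and that in Case III
$$\rho(t)+d(t)\le Ct^{-1/\gamma},\qquad0<t\le T/2. \tag{4.5}$$

## 5. LOWER BOUNDS

We now show that Theorem 4.3 cannot be improved, even for a fixed initial state.

**Theorem 5.1.** *Let (A1)–(A3), (B1) and (B2) hold, and suppose that Case II or Case III occurs. Every neighborhood of $x^*$ contains a nonempty open set $\Omega$ for which there are $c>0$ and $\Lambda>1$ with the following property. If $x_0\in\Omega$ and $\Lambda\le t\le T/(2\Lambda)$, then every optimal trajectory satisfies*
$$\max_{s\in[t,t+1]}|\bar x_T(s)-x^*|\ge ce^{-\Lambda t}\qquad\text{in Case II}, \tag{5.1}$$
$$\frac1t\int_t^{\Lambda t}F(\bar x_T(s)-x^*)\,\mathrm ds\ge c\,t^{-1/\gamma}\qquad\text{in Case III}. \tag{5.2}$$
*Consequently, the exact turnpike property holds if and only if Case I occurs, and the exponential one holds if and only if Case I or II occurs. In Case III, the best algebraic order is $1/\gamma$.*

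In this section $\gamma\ge0$, and $\mathcal X$ is the closed unit ball around $x^*$. We first find trajectories that start slowly, and then show that they never accelerate.

**Lemma 5.2.** *There is $c_*>0$ with the following property. For every small $\varepsilon$ there are a nonempty open set $\Omega_\varepsilon$, within distance $C\varepsilon^{1/p}$ of $x^*$, and a time $T_\varepsilon$, such that for $x_0\in\Omega_\varepsilon$ and $T\ge T_\varepsilon$,*
$$\rho\ge c_*\varepsilon\quad\text{on }[0,c_*\varepsilon^{-\gamma}].$$
*Moreover, $\max_{[0,T/2]}\rho\to0$ as $\varepsilon\to0$, uniformly over these $x_0$ and $T$.*

*Proof.* Put $\tau=\varepsilon^{-\gamma}$. For $\eta\in(0,1)$ to be chosen, define $\Omega_\varepsilon$ by
$$|x(0)|_\varepsilon<\eta,\qquad\sum_{j\text{ slow}}|X_j(0)|>\eta/2 .$$
For small $\varepsilon$, the $\xi_j$ that are not slow span a spectral subspace of $M$ that is invariant under conjugation. Its $P$-orthogonal complement contains a nonzero real vector, so $\Omega_\varepsilon$ is nonempty. The distance bound follows from (3.9).

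Choose $T_\varepsilon\ge2\tau$ so that $Y_\varepsilon(T/2)\le1$ for $T\ge T_\varepsilon$. Let $D=\int_0^{T/2}\delta\,\mathrm dt$. Since $|\zeta|\le C(1+\delta)$, estimate (3.6) gives $|\Psi_j(0)|/a_j\le C(\tau+D)$. By (2.4) and (3.3),
$$D\le C\tau+C\eta D .$$
Fix $\eta$, independently of $\varepsilon$, so small that $D\le C\tau$ follows.

We have $|v|\le C(1+\delta^{1/2})$. By (3.6) and Young's convolution inequality, each $|X_i|$ is bounded on $[0,T/2]$ by a constant plus a function of $L^2$ norm at most $CD^{1/2}$. Therefore
$$\int_0^{\vartheta\tau}\Big(|v|+\sum_i|X_i|\Big)\mathrm dt\le C\tau\sqrt\vartheta,\qquad0<\vartheta\le1 .$$
By (3.5), each slow $|X_j|$ changes by at most $C\sqrt\vartheta$ on $[0,\vartheta\tau]$. For a small fixed $\vartheta$, we get $Y_\varepsilon\ge c$ there. Now (3.11) gives the lower bound for $\rho$.

Finally, $\int_0^{T/2}d\le C\varepsilon^{1-\gamma}\to0$ by Proposition 2.3. The functions $x$ are uniformly Lipschitz and $d\ge c|x|^p$, so $x\to0$ uniformly on $[0,T/2]$. The same holds for $\psi$ by (2.5) and Lemma 2.4. $\square$

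**Lemma 5.3.** *Fix a sufficiently small $\varepsilon$ and let $\Omega=\Omega_\varepsilon$. There are $c,C>0$, now depending on $\Omega$, such that for $x_0\in\Omega$ and $C\le b\le T/2$,*
$$\max_{[b-1,b]}\rho\ge ce^{-Cb}\ \text{ in Case II},\qquad\max_{[cb,b]}\rho\ge cb^{-1/\gamma}\ \text{ in Case III}.$$

*Proof.* With $\varepsilon_k=2^{-k}\varepsilon_0$, define the nondecreasing sequence
$$t_k=\sup\big(\{0\}\cup\{t\in[0,b]:\rho(t)>\varepsilon_k\}\big).$$
Then $\rho\le\varepsilon_k$ on $(t_k,b]$, and $\rho(t_k)\ge\varepsilon_k$ if $t_k>0$.

By (3.11), there are $\Lambda,\eta$ such that $\rho\le\varepsilon_k$ implies $Y_{\varepsilon_k}\le\Lambda$, and $\rho\ge\varepsilon_k/2$ implies $Y_{\varepsilon_k}\ge\eta$. Take $K,c_0$ from Corollary 4.2. By (4.2), choose $c_1\in(0,1]$ so that $S_{\varepsilon_k}$ changes by at most $c_0/2$ during a time $c_1\varepsilon_k^{-\gamma}$, as long as $\rho\le\varepsilon_k$. By (3.11), choose an integer $l\ge2$ so that $S_{\varepsilon_k}\ge c_0/2$ implies $\rho>\varepsilon_{k+l}$. None of these constants depends on $k$ or $\varepsilon$.

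Let $k_0$ be a large integer, fixed before $\varepsilon$. Call $k\ge k_0$ *good* if $t_{k+1}-t_k\ge K\varepsilon_k^{-\gamma'}$.

**Step 1.** *A good index is followed by another.*

Suppose that $k$ is good and
$$t_{k+1}+c_1\varepsilon_k^{-\gamma}\le b. \tag{5.3}$$
For large $k_0$ we have $K\varepsilon_k^{-\gamma'}\le c_1\varepsilon_k^{-\gamma}$. Thus Corollary 4.2(2) applies at $t_{k+1}$ and gives $S_{\varepsilon_k}(t_{k+1})\ge c_0$. By the choice of $c_1$ and $l$,
$$t_{k+l}\ge t_{k+1}+c_1\varepsilon_k^{-\gamma}.$$
Hence some $k'$ with $k<k'<k+l$ satisfies
$$t_{k'+1}-t_{k'}\ge c_2\varepsilon_{k'}^{-\gamma},\qquad c_2=c_12^{-l\gamma}/l. \tag{5.4}$$
If $k_0$ is large, then $k'$ is good, because $\gamma'<\gamma$.

**Step 2.** *There is a first good index.*

Let $k_*$ be the least index with $\varepsilon_{k_*}<c_*\varepsilon$. For small $\varepsilon$ and large $b$, Lemma 5.2 gives $t_{k_0}=0$ and $t_{k_*}\ge c_*\varepsilon^{-\gamma}$. If no index in $[k_0,k_*)$ were good, we would have
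$$t_{k_*}\le K\sum_{k_0\le k<k_*}\varepsilon_k^{\gamma-\gamma'}(c_*\varepsilon)^{-\gamma}\le C\varepsilon_{k_0}^{\gamma-\gamma'}\varepsilon^{-\gamma},$$
with $C$ independent of $k_0$ and $\varepsilon$. This is impossible for large $k_0$.

**Step 3.** *Conclusion.*

Start from a good index below $k_*$ and repeat Step 1 as long as (5.3) holds. The intervals in (5.4) do not overlap and have length at least $c_2$. So the process stops after at most $b/c_2$ steps, at a good index $k$. With $s=t_{k+1}$,
$$b-c_1\varepsilon_k^{-\gamma}<s\le b,\qquad\rho(s)\ge\varepsilon_k/2,\qquad k\le k_*+lb/c_2 .$$
This proves the assertion in Case II.

In Case III, (4.5) gives $s\le C\varepsilon_k^{-\gamma}$, and hence $b\le C\varepsilon_k^{-\gamma}$. For large $b$ this forces $k\ge k_*$, so $k$ was produced by Step 1. By (5.4), $c_2\varepsilon_k^{-\gamma}\le s\le b$. Therefore $s\ge cb$ and $\varepsilon_k\ge cb^{-1/\gamma}$. $\square$

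It remains to pass from $\rho$, which involves the adjoint, to the state alone.

*Proof of Theorem 5.1.* In Case II, let $J=[t,t+1]$. By (2.4), (2.5) and Lemma 2.4,
$$\max_J|\psi|^2\le C\int_Jd\le C\max_J|\psi|\,\max_J|x| .$$
Thus $\max_J\rho\le C\max_J|x|$, and Lemma 5.3 gives (5.1).

In Case III, suppose that (5.2) fails for all $c$ and $\Lambda$. Then there are optimal pairs with $x_0\in\Omega$ and times $t_\nu\to\infty$ such that
$$\nu t_\nu\le T_\nu/2,\qquad\int_{t_\nu}^{\nu t_\nu}F(x)=o(\mu_\nu t_\nu),\qquad \mu_\nu:=t_\nu^{-1/\gamma}. \tag{5.5}$$
Fix $\Theta\ge1$ and work at the level $\varepsilon=\Theta\mu_\nu$. By (4.5), on $[t_\nu,\nu t_\nu]$ we have $Y_\varepsilon\le C$ and $\delta\le C/\Theta$. Also $a_j\asymp\Theta^\gamma/t_\nu$ for slow $j$. All these constants are independent of $\Theta$.

**Step 1.** *For slow $j$ and fixed $R>1$, uniformly in $t\in[t_\nu,Rt_\nu]$,*
$$|X_j(t)|+|\Psi_j(t)|\le Ca_j\int_t^{\nu t_\nu}e^{-a_j(s-t)/2}\delta(s)^{1/2}\,\mathrm ds+o(1). \tag{5.6}$$

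For $\Psi_j$, this follows from (3.6) and (4.2). For $X_j$, put $h=\varepsilon^{1/(2p)}$ and $\tilde w(t)=h^{-1}\int_t^{t+h}w$. This again solves the state equation. Since $|x|\le C\varepsilon^{1/p}$,
$$B\tilde u(t)=h^{-1}\big(x(t+h)-x(t)\big)-A\tilde x(t)=o(1).$$
The part of $\tilde u$ orthogonal to $L$ is $O(\varepsilon^{1/2})$. Subtract from $\tilde u$ its projection on $L\cap\ker B$, which does not affect the state equation. Then the part of $\tilde u$ along $L$ is $o(1)$.

Apply (3.6) to $\tilde w$ with $b=\nu t_\nu-h$. The boundary term and the controls of weight zero contribute $o(1)$. By Hölder's inequality and (5.5), the state coordinate $x_i$ contributes at most
$$C\Big(a_j\varepsilon^{-1}\int_{t_\nu}^{\nu t_\nu}F(x)\Big)^{1/p_i}=o(1).$$
By (4.1), the controls of weight $1/2$ contribute the integral in (5.6). Finally, $\lambda_j$ is bounded by Lemma 3.1, so $\dot X_j$ is bounded, and averaging changes $X_j$ by $O(h)$. This proves (5.6).

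**Step 2.** *Contradiction.*

By (5.6), the slow coordinates are at most $C\Theta^{-1/2}+o(1)$. For the other indices, $1/a_j=o(t_\nu)$. So (3.3) gives
$$|\langle\psi,x\rangle|\le\mu_\nu t_\nu\big(C\Theta^{-\gamma}+o(1)\big)\quad\text{on }[t_\nu,Rt_\nu].$$
The left side does not depend on $\Theta$. Letting $\nu\to\infty$ and then $\Theta\to\infty$, and using (2.4), we obtain
$$\int_{t_\nu}^{Rt_\nu}d=o(\mu_\nu t_\nu)\quad\text{for every }R .$$
Now take $\Theta=1$. Since $\delta$ is bounded, (5.6) shows that $S_{\mu_\nu}\to0$ uniformly on $[t_\nu,Rt_\nu]$ for every $R$. By Corollary 4.2(2) and (3.11), $\rho=o(\mu_\nu)$ uniformly on $[2t_\nu,Rt_\nu]$. This contradicts Lemma 5.3 with $b=2t_\nu/c$.

The last assertions of the theorem follow from (5.1), (5.2) and Theorem 4.3. $\square$

## 6. TURNPIKE EXPONENTS

We first determine which rates are possible.

**Theorem 6.1.** *Let (A1)–(A3), (B1) and (B2) hold.*

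1. *If $p=2$, the exponential turnpike property holds, whether or not $A$ is invertible. If $p>2$, then*
$$|\bar x_T(t)-x^*|\le C\big((1+t)^{-2/(p-2)}+(1+T-t)^{-2/(p-2)}\big). \tag{6.1}$$
2. *If $f$ is real analytic and the exponential turnpike property fails, the best algebraic order has the form*
$$\frac{kqq'}{q'-q},\qquad k\in\{1,2,\dots\},\quad 2\le q<q'\text{ even integers}.$$
*Every such number occurs for some single-input system with polynomial $f$ and $g$.*

*Proof.* By Proposition 2.3, Case III is impossible when $p=2$, and $1/\gamma\ge2p/(p-2)$ when it occurs. Since $F\ge c|x|^p$ on bounded sets, Theorem 4.3 gives (1). The first part of (2) follows from Remark 2.2, Proposition 2.3 and Theorem 5.1.

For the converse, take $n=k+1$, the chain $\dot x_i=x_{i+1}$ for $i<n$ and $\dot x_n=u$, and
$$f(x)=x_n^q+|x|^{q'},\qquad g(u)=(u^2-1)^2 .$$
Then $x^*=\psi^*=0$, the measure $\theta^*$ has equal masses at $\pm1$, and $L=\mathbb R$. The weights are $(1/q',\dots,1/q',1/q,0)$. The minor that omits column $i$ is $\pm s^{i-1}$. So the only lightest minor is $\pm s^k$, and (2.1) gives $\gamma=(1/q-1/q')/k$. $\square$

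Next we treat costs such as $f(x)=|x|^p$, which appear in [8, Rem. 5.1]. Let
$$\mathcal C=BL+ABL+\dots+A^{n-1}BL,$$
and let $\hat A$ be the map induced by $A$ on $\mathbb R^n/\mathcal C$.

**Theorem 6.2.** *Let (A1)–(A3) and (B2) hold, and let $F(x)\asymp|x|^p$ near $0$ for a rational $p>2$. Case I occurs exactly when $BL=\mathbb R^n$. Case III occurs exactly when $\hat A$ has an eigenvalue on $\mathrm i\mathbb R$.*

*In Case III, let $k$ be the least size of a Jordan block of $\hat A$ with eigenvalue on $\mathrm i\mathbb R$, and put $\alpha=2k/(p-2)$. Then*
$$|\bar x_T(t)-x^*|\le C\big((1+t)^{-\alpha}+(1+T-t)^{-\alpha}\big), \tag{6.2}$$
*and $\alpha$ cannot be increased. For $x_0$ in a nonempty open set and large $T$,*
$$\frac1T\int_0^T|\bar x_T(t)-x^*|^2\,\mathrm dt\asymp\begin{cases}T^{-1},&p<4k+2,\\ T^{-1}\log T,&p=4k+2,\\ T^{-4k/(p-2)},&p>4k+2.\end{cases} \tag{6.3}$$

*Proof.* **Step 1.** *The three cases.*

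Let $r=\dim BL$ and $\mu=\frac12-\frac1p$. Let $H^0$ consist of the state columns and the weight-zero columns of $H$. A nonzero minor has at most $r$ columns of weight zero. If it has $j$ columns of weight $1/2$, its weight is at least $(n-r)/p+j\mu$, with equality exactly when it has $r$ columns of weight zero.

We use the following observation. *For any set of columns containing those of $H^0$, the least order of vanishing of its maximal minors at a given point is attained by a minor with $r$ columns of weight zero.* Indeed, choose $r$ such columns forming a basis of $BL$, and make them unit vectors by constant row operations. Polynomial column operations then clear the rest of these $r$ rows. So the minors containing the chosen columns generate the ideal of all maximal minors.

It follows that the lightest minors are those of $H^0$ with $r$ columns of weight zero. Their common zeros are the points where $H^0$ loses rank, namely the eigenvalues of $\hat A$. If $r=n$, they are constant. If $r<n$, completing a basis of $BL$ by coordinate vectors yields one of degree $n-r$. This identifies the cases.

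**Step 2.** *The exponent.*

Let $\hat A$ have Jordan blocks of sizes $k_1\le\dots\le k_e$ at $\mathrm i\omega$. The cokernel of $H^0$ over $\mathbb C[s]$ is the complexification of $\mathbb R^n/\mathcal C$, with $s$ acting as $\hat A$. So the local Smith form of $H^0(\mathrm i\omega+s)$ is
$$\big[\operatorname{diag}(1,\dots,1,s^{k_1},\dots,s^{k_e}),\ 0\big].$$
By Laplace expansion, a minor of $H$ with $j\le e$ columns of weight $1/2$ vanishes to order at least $(e-j)k_1$.

Apply the same row operations to the columns of weight $1/2$. By the Hautus test, their last $e$ rows have rank $e$ at $s=0$. Adjoining $e$ suitable columns to the Smith form therefore produces a minor of order $0$. Adjoining $e-1$ columns whose last $e-1$ rows are independent produces a minor of order $k_1$. By the observation, $\kappa_\omega=(n-r)/p+e\mu$, and $H$ has a minor of order $k_1$ and weight $\kappa_\omega-\mu$. Together with the preceding lower bounds on weights and orders, this gives $\gamma_\omega=\mu/k_1$. Hence $\gamma=\mu/k=1/(p\alpha)$.

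**Step 3.** *The estimates.*

Theorems 4.3 and 5.1 give (6.2) and its sharpness. Integrating the square of (6.2) gives the upper bounds in (6.3). By (5.2) and (6.2), for $x_0\in\Omega$ and $\Lambda\le t\le T/(2\Lambda)$,
$$\int_t^{\Lambda t}|x|^2\ge\Big(\max_{[t,\Lambda t]}|x|\Big)^{2-p}\int_t^{\Lambda t}|x|^p\ge ct^{1-2\alpha}.$$
Summing over $t=\Lambda,\Lambda^2,\dots$ in this range gives the lower bounds. $\square$

## 7. EXAMPLES

**Example 7.1.** Consider the relaxed problem for
$$\dot x_1=x_2,\qquad\dot x_2=x_1+u,\qquad g(u)=u^4-u^2,$$
with one of the four state costs below. Here $x^*=\psi^*=0$, the measure $\theta^*$ has equal masses at $\pm1/\sqrt2$, and $L=\mathbb R$. We have
$$H(s)=\begin{pmatrix}s&-1&0\\-1&s&-1\end{pmatrix}.$$
Its minors $s^2-1$, $-s$ and $1$ have weights $\kappa_1+\kappa_2$, $\kappa_1$ and $\kappa_2$, respectively. Theorems 4.3 and 5.1 give the following table.

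| $f(x)$ | $(\kappa_1,\kappa_2)$ | Lightest minors | Strongest turnpike property |
|---|---|---|---|
| $\lvert x\rvert^4$ | $(\frac14,\frac14)$ | $-s,\ 1$ | exponential |
| $\lvert x\rvert^4+x_1^2$ | $(\frac12,\frac14)$ | $1$ | exact |
| $\lvert x\rvert^4+x_2^2$ | $(\frac14,\frac12)$ | $-s$ | algebraic of order $4$ |
| $\lvert x\rvert^4+x_1^2+x_2^2$ | $(\frac12,\frac12)$ | $-s,\ 1$ | exponential |

The third problem satisfies every hypothesis of [8, Thm. 6.5] except the quadratic lower bound in (1.1), and $A$ even has the real eigenvalues $\pm1$. That lower bound therefore cannot simply be dropped. The first row shows that it is not necessary either. Comparing these two rows, we see that adding the convex term $x_2^2$ destroys the exponential turnpike property.

**Remark 7.2.** The loss is caused by the nonconvex control cost. With $g(u)=u^2$, the control has weight $1/2$, and $s^2-1$ is a lightest minor in all four rows. All four problems then have the exponential turnpike property.

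**Example 7.3.** Let $f(x)=|x|^p$ with rational $p>2$, and let $g(u)=u^2$. For the oscillator $\dot x_1=x_2$, $\dot x_2=-x_1+u$, Theorem 6.2 gives $\alpha=2/(p-2)$. Thus (6.1) is optimal, even among invertible matrices $A$.

For a chain of $n\ge2$ integrators, the same costs give $\alpha=2n/(p-2)$. If $g$ is replaced by $u^4-u^2$, then $\mathcal C=\mathbb R^n$ and the turnpike becomes exponential, although both conditions in (1.1) fail. So a double well can accelerate the turnpike as well as slow it down.

## 8. CONCLUDING REMARKS

Within the class considered here, the conditions (1.1) are replaced by a necessary and sufficient one: the lightest minors of $[sI-A,\,-B]$ have no common imaginary zero. When they have one, formula (2.1) gives the best rate.

Our proofs use (B2). They do not cover degenerate wells, or a mean equilibrium control on the relative boundary of the convex hull of the wells. We have not determined the best constant $\lambda$ in Case II. The lower bounds are proved on a nonempty open set of initial states, and we do not know whether they hold for almost every initial state.

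## APPENDIX A. PROOF OF LEMMA 3.3

The argument is modelled on the flag construction for convex functions of finite type in [12].

For $x\ne0$ we have $Q_\varepsilon(x)\sim c(x)\varepsilon^{-2\beta(x)}$, with $c(x)>0$ and $\beta(x)$ rational. By the triangle inequality, the sets $\{\beta\le b\}\cup\{0\}$ are nested subspaces. Choosing complements, we can write $\mathbb R^n=\bigoplus_bV_b$, a finite sum with $\beta=b$ on $V_b\setminus\{0\}$. Let $D_\varepsilon$ act on $V_b$ as multiplication by $\varepsilon^b$.

The forms $Q_\varepsilon\circ D_\varepsilon$ are bounded and semialgebraic. They therefore converge to a form $Q_0\ge0$, which is positive definite on each $V_b$. The hypothesis $Q_{\varepsilon/2}\asymp Q_\varepsilon$ gives $Q_0\asymp Q_0\circ D_{1/2}$, so $\ker Q_0$ is invariant under $D_{1/2}$. If this kernel were nonzero, it would contain an eigenvector of $D_{1/2}$, that is, a nonzero vector of some $V_b$. This is impossible. Hence $Q_0$ is positive definite, and coordinates adapted to the decomposition have the required property. $\square$

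## REFERENCES

[1] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry. Springer, Berlin (1998).

[2] L. van den Dries, Tame Topology and O-minimal Structures. Cambridge University Press, Cambridge (1998).

[3] M. Fliess, C. Lobry and E. Trélat, A flatness proof of the exponential turnpike phenomenon for linear-quadratic optimal control problems. Preprint arXiv:2604.05511 (2026).

[4] M. Gugat, M. Schuster and E. Zuazua, The finite-time turnpike phenomenon for optimal control problems: stabilization by non-smooth tracking terms. arXiv:2006.07051 (2020).

[5] Z.-J. Han and E. Zuazua, Slow decay and turnpike for infinite-horizon hyperbolic LQ problems. arXiv:2108.10240 (2021).

[6] P.S.C. Heuberger, P.M.J. Van den Hof and B. Wahlberg (eds.), Modelling and Identification with Rational Orthogonal Basis Functions. Springer, London (2005).

[7] H. Kwakernaak, Asymptotic root loci of multivariable linear optimal regulators. *IEEE Trans. Automat. Control* **21** (1976) 378–382.

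[8] H. Lou and W. Wang, Turnpike properties of optimal relaxed control problems. *ESAIM: COCV* **25** (2019) 74.

[9] D. Pighin and N. Sakamoto, The turnpike with lack of observability. Preprint arXiv:2007.14081 (2020).

[10] A. Porretta and E. Zuazua, Long time versus steady state optimal control. *SIAM J. Control Optim.* **51** (2013) 4242–4273.

[11] R.T. Rockafellar, Saddle points of Hamiltonian systems in convex problems of Lagrange. *J. Optim. Theory Appl.* **12** (1973) 367–390.

[12] H. Schulz, Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana Univ. Math. J.* **40** (1991) 1267–1275.

[13] J. Sun and L. Yuan, Partial exponential turnpike phenomenon in linear-convex optimal control. Preprint arXiv:2602.07476 (2026).

[14] E. Trélat and E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control. *J. Differ. Equ.* **258** (2015) 81–114.

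[15] E. Trélat and E. Zuazua, Turnpike in optimal control and beyond: a survey. Preprint arXiv:2503.20342 (2025).

[16] W. Weng, Y. Chitour and P. Mason, Finite-time stabilization of linear systems via optimal control. Preprint arXiv:2607.22191 (2026).

[17] M.I. Zelikin and V.F. Borisov, Theory of Chattering Control. Birkhäuser, Boston (1994).

[18] A. Zuyev and E. Trélat, Polynomial turnpike property for a class of infinite-dimensional oscillating systems. Preprint arXiv:2603.02067 (2026).
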